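# The Weakest Strong Second-Order Constraint Qualification under a Local Error Bound Is a Rank Condition on Pairs of Directions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider finitely many twice continuously differentiable constraints that satisfy a local error bound at a feasible point. We determine exactly when every objective function with a local minimum at that point has one Lagrange multiplier satisfying the strong second-order necessary condition. The answer is a rank condition on the gradients and Hessians of the constraints at the point. It involves only two linearized directions at a time, whatever the numbers of variables and constraints. The condition is necessary even without the error bound, so it follows from every strong second-order constraint qualification, including the reformulated McCormick condition. We also obtain the corresponding characterization for the weak second-order condition. The main step is an extension of Yuan's lemma to finite families of quadratic forms on a polyhedral cone, with hypotheses imposed only on planes.

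**Keywords:** Nonlinear programming, second-order optimality conditions, constraint qualification, Yuan's lemma, rank-one generated cones.

## 1 INTRODUCTION

We study the problem

$$\begin{array}{rl}\text{Minimize}& f(x)\\ \text{s. t.}& c_i(x)=0,\ i\in E,\\ & c_i(x)\le 0,\ i\in G,\end{array}\tag{1.1}$$

where $E$ and $G$ are disjoint finite sets and all functions are of class $C^2$ on $\mathbb R^n$.

Let $\Omega$ be the feasible set. Fix $x^*\in\Omega$ and put $A=\{i\in G:c_i(x^*)=0\}$. Derivatives are evaluated at $x^*$ unless another point is indicated, and $H_i=\nabla^2c_i$. The linearized cone and the set of Karush-Kuhn-Tucker multipliers are

$$L=\{d:\nabla c_i^{T}d=0,\ i\in E;\ \ \nabla c_i^{T}d\le0,\ i\in A\},$$

$$\Delta=\Big\{\lambda\in\mathbb R^{E\cup A}:\ \nabla f+\sum_i\lambda_i\nabla c_i=0,\ \ \lambda_i\ge0\text{ for }i\in A\Big\}.$$

Let $l(x,\lambda)=f(x)+\sum_i\lambda_ic_i(x)$ be the Lagrangian. When $\Delta\neq\emptyset$, its curvature is examined on the critical cone or on the critical subspace,

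$$C=\{d\in L:\nabla f^{T}d=0\},\qquad C_0=\{d:\nabla c_i^{T}d=0,\ i\in E\cup A\}.$$

A multiplier $\lambda\in\Delta$ satisfies the strong second-order condition (*SSOC*) if

$$d^{T}\nabla_x^2l(x^*,\lambda)d\ge0\tag{1.2}$$

for all $d\in C$. It satisfies the weak second-order condition (*WSOC*) if (1.2) holds for all $d\in C_0$.

As in [15], a *strong second-order constraint qualification* is a property of the constraints which guarantees that at least one multiplier satisfies *SSOC*, for every objective with a local minimum at $x^*$. At first order, Gould and Tolle [16] identified the weakest constraint qualification. At second order, sufficient conditions have been developed along two lines.

The first line gives (1.2) for every multiplier. It begins with the feasible arcs of McCormick [22], and includes constant rank conditions [3, 5] and Abadie-type conditions [1]. In [15], Fazzio, Sánchez and Schuverdt introduced the condition *REF-McCormick*. They proved that it yields *SSOC* and is strictly weaker than the relaxed constant rank condition (*rCRCQ*) of [23]. Recently, in [4], a weaker rank assumption was shown to imply *REF-McCormick*.

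The second line asks for some multiplier. Under the Mangasarian-Fromovitz condition (*MFCQ*), each $d\in C$ satisfies (1.2) with a multiplier that depends on $d$; see [14]. Arutyunov [11] and Anitescu [8] showed that there may be no common multiplier, even on $C_0$. Yuan's lemma [25] provides one on $C_0$ if $\Delta$ is a segment [12], or if the Hessians of the Lagrangian span a space of dimension at most two [19]. In [7] it was conjectured that *MFCQ* yields *WSOC* when the rank of the active gradients increases by at most one near $x^*$. This was proved in [20]. In [4], *MFCQ* was replaced by the constrained constant rank of the subspace component condition (*C-CRSC*).

In this work we give a necessary and sufficient condition for systems that satisfy the *local error bound* (*LEB*): there is $\kappa>0$ such that, for all $x$ near $x^*$,

$$\operatorname{dist}(x,\Omega)\le\kappa\Big(\sum_{i\in E}|c_i(x)|+\sum_{i\in G}\max\{c_i(x),0\}\Big).$$

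Each of *MFCQ*, *rCRCQ* and *C-CRSC* implies *LEB* [2, 14, 23]. Our *planar rank condition* (*PRC*) refers neither to an objective nor to its multipliers. Every strong second-order constraint qualification implies *PRC*, and *LEB*+*PRC* is itself such a qualification. Thus, under *LEB*, there are only two obstructions to the classical second-order rule, and both occur in a plane. One is the mechanism of the examples of Arutyunov and Anitescu. The other involves two directions lying on incomparable faces of $L$.

The proof uses the known link between S-lemmas and cones generated by rank-one matrices [24]. Sections of the semidefinite cone with this property were classified in [13] for linear equations and in [10] for two linear inequalities. In general the property cannot be tested on planes, since a section may have extreme rays of rank three and none of rank two [13]. We show that planes do suffice for the family of all linearity regions of a finite maximum.

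Section 2 defines *PRC* and derives the characterization from a theorem on quadratic forms, which is proved in Section 3. Section 4 compares *PRC* with other conditions, and Section 5 contains final remarks.

## 2 THE PLANAR RANK CONDITION

For $d\in L$, let $I(d)=\{i\in E\cup A:\nabla c_i^{T}d=0\}$. This set contains $E$. A *test* is a triple $(d,e,z)\in L\times L\times\mathbb R^n$ such that the numbers

$$r_i=\nabla c_i^{T}z+d^{T}H_id+e^{T}H_ie,\qquad i\in I(d)\cap I(e),\tag{2.1}$$

are nonpositive, and are zero for $i\in E$. For example, $z$ may be the sum of the accelerations of two feasible arcs with velocities $d$ and $e$. The *active set* of the test is $J=\{i\in I(d)\cap I(e):r_i=0\}$.

**Definition 2.1.** *The planar rank condition (PRC) holds at $x^*$ if every test has the following two properties.*

*(P1)* $\operatorname{rank}\{(\nabla c_i,\ d^{T}H_id,\ d^{T}H_ie)\}_{i\in J}\le\operatorname{rank}\{\nabla c_i\}_{i\in J}+1$.

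*(P2) If neither of $I(d)$ and $I(e)$ contains the other, then* $\operatorname{rank}\{(\nabla c_i,\ d^{T}H_id)\}_{i\in J}=\operatorname{rank}\{\nabla c_i\}_{i\in J}$.

*Weak PRC holds if (P1) is satisfied by every test with $d,e\in C_0$.*

For a quadratic form $q$, we write $q(x,y)$ for its symmetric bilinear form. We put $q_\eta(x)=\sum_i\eta_ix^{T}H_ix$. A *dependence on $J$* is a vector $\eta$ supported on $J$ with $\sum_i\eta_i\nabla c_i=0$. By (2.1), it satisfies $q_\eta(d)+q_\eta(e)=0$, so

$$q_\eta(sd+te)=q_\eta(d)(s^2-t^2)+2q_\eta(d,e)\,st.\tag{2.2}$$

Property (P1) says that the vectors $(q_\eta(d),q_\eta(d,e))$ span at most a line as $\eta$ ranges over the dependences on $J$. The equality in (P2) says that $q_\eta(d)=0$ for all of them.

**Theorem 2.1.** *Suppose that LEB holds at $x^*$. The following statements are equivalent.*

*(a) PRC holds at $x^*$.*

*(b) For every $C^2$ objective with a local minimum on $\Omega$ at $x^*$, some $\lambda\in\Delta$ satisfies (1.2) for all $d\in C$.*

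*(c) For every such objective and any two directions of $C$, some $\lambda\in\Delta$ satisfies (1.2) for both directions.*

*(d) For every $C^2$ objective with quadratic growth on $\Omega$ at $x^*$, some $\lambda\in\Delta$ satisfies (1.2) strictly for all $d\in C\setminus\{0\}$.*

*The same equivalences hold with weak PRC in place of PRC and $C_0$ in place of $C$.*

Quadratic growth means that $f-\delta\|\cdot-x^*\|^2$ has a local minimum on $\Omega$ at $x^*$ for some $\delta>0$. We first prove necessity, which requires no constraint qualification.

**Proposition 2.1.** *If PRC fails, there are a quadratic objective with quadratic growth at $x^*$ and $\Delta\ne\emptyset$, and directions $d,e\in C$, such that no multiplier satisfies (1.2) for both $d$ and $e$. If weak PRC fails, one can take $d,e\in C_0$.*

**Proof.** Let $(d,e,z)$ be a test that violates (P1) or (P2). Then $d$ and $e$ span a plane $U$. Put $\bar\lambda_i=1$ for $i\in J\cap A$ and $\bar\lambda_i=0$ otherwise, and let $v=\sum_i\bar\lambda_i\nabla c_i$. Take a basis $\eta^1,\dots,\eta^r$ of the dependences on $J$ with entries in $[-1,1]$, and set $\omega(x)=\max_k|q_{\eta^k}(x)|$.

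If (P1) fails, then $\omega>0$ on $U\setminus\{0\}$ by (2.2), and we put $p=0$. Otherwise (P2) fails, so $\omega(d)=\omega(e)>0$. In this case choose $i\in I(d)\setminus I(e)$ and $j\in I(e)\setminus I(d)$, and put $p(x)=(\nabla c_i^{T}x)(\nabla c_j^{T}x)$. This form is nonnegative on $L$, and $p(sd+te)$ is a positive multiple of $st$.

In both cases $p(d)=p(e)=0$, and $\omega+p+\operatorname{dist}(\cdot,U)^2$ is positive on $L\setminus\{0\}$. For small $\delta>0$, the form $Q=p+\operatorname{dist}(\cdot,U)^2-\delta\|\cdot\|^2$ therefore satisfies

$$Q+\omega>0\ \text{ on }L\setminus\{0\},\qquad Q(d)+Q(e)<0.\tag{2.3}$$

Define $f(x^*+x)=-v^{T}x+\frac12\big(Q(x)-q_{\bar\lambda}(x)\big)$. Then $\bar\lambda\pm\eta^k\in\Delta$ and $d,e\in C$. The quadratic form of $\nabla^2_xl(x^*,\lambda)$ is $Q+q_\lambda-q_{\bar\lambda}$. By (2.3), each nonzero critical direction has positive curvature for one of the multipliers $\bar\lambda\pm\eta^k$. This standard sufficient condition gives quadratic growth [14].

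Every $\lambda\in\Delta$ vanishes outside $I(d)\cap I(e)$, because $v^{T}d=v^{T}e=0$. Hence

$$q_\lambda(d)+q_\lambda(e)=\sum_i\lambda_ir_i-v^{T}z\le-v^{T}z=q_{\bar\lambda}(d)+q_{\bar\lambda}(e).$$

The sum of the curvatures along $d$ and $e$ is thus at most $Q(d)+Q(e)<0$. $\square$

Sufficiency rests on the next theorem. For two forms on a subspace, its hypotheses are automatic and it is Yuan's lemma.

**Theorem 2.2.** *Let $C$ be a polyhedral convex cone in $\mathbb R^n$, and let $q_1,\dots,q_s$ be quadratic forms. For $d,e\in C$, let $M(d,e)$ be the set of forms $q_k$ that maximize $q_k(d)+q_k(e)$. Assume the following for all linearly independent $d,e\in C$.*

*(Y1) The points $(q(d),q(d,e))$, $q\in M(d,e)$, are collinear.*

*(Y2) If $d-\varepsilon e\notin C$ and $e-\varepsilon d\notin C$ for all $\varepsilon>0$, then $q(d)$ is the same for all $q\in M(d,e)$.*

*Then, for every quadratic form $Q$ with $Q+\max_kq_k\ge0$ on $C$, there is $q\in\operatorname{conv}\{q_1,\dots,q_s\}$ with $Q+q\ge0$ on $C$.*

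The error bound enters only through the following known facts (compare [14, 18]).

**Lemma 2.1.** *Suppose that LEB holds at $x^*$.*

*(i) If $\sum_i\eta_i\nabla c_i=0$ and $\eta_i\ge0$ for $i\in A$, then $q_\eta\le0$ on $L$.*

*(ii) If $x^*$ is a local minimizer, then $\Delta\ne\emptyset$, and each $d\in C$ satisfies (1.2) for some $\lambda\in\Delta$.*

**Proof.** Fix $d\in L$ and consider the system

$$\nabla c_i^{T}w+d^{T}H_id\le0,\quad i\in I(d),\qquad\text{with equality for }i\in E.\tag{2.4}$$

The constraint violation at $x^*+td$ is $O(t^2)$ as $t\downarrow0$. So there are feasible points $x^*+td+\frac12t^2w_t$ with $w_t$ bounded, and any limit point of $w_t$ solves (2.4). A vector $\eta$ as in (i) vanishes outside $I(d)$. Multiplying (2.4) by $\eta_i$ and summing gives (i).

Now let $x^*$ be a local minimizer and $\nabla f^{T}d=0$. For any solution $w$ of (2.4), the point $x^*+td+\frac12t^2w$ is at distance $o(t^2)$ from $\Omega$. Hence $\nabla f^{T}w+d^{T}\nabla^2f\,d\ge0$. By linear programming duality, the minimum of $\nabla f^{T}w$ subject to (2.4) equals $q_\lambda(d)$ for some $\lambda\in\Delta$. This gives (1.2), and the choice $d=0$ shows that $\Delta\ne\emptyset$. $\square$

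**Proof of Theorem 2.1.** Statement (b) implies (c). Applied to $f-\delta\|\cdot-x^*\|^2$, it also implies (d). By Proposition 2.1, each of (c) and (d) implies (a).

Assume (a), and let $x^*$ be a local minimizer. Write the nonempty polyhedron $\Delta$ as the sum of $\operatorname{conv}\{\lambda^1,\dots,\lambda^s\}$ and its recession cone. Put $q_k=q_{\lambda^k}$ and $Q(x)=x^{T}\nabla^2f\,x$. By Lemma 2.1, recession directions contribute nonpositive forms on $C$, and $Q+\max_kq_k\ge0$ on $C$. It remains to check (Y1) and (Y2).

Let $d,e\in C$. All multipliers vanish outside $I(d)\cap I(e)$. The linear program $\max\{q_\lambda(d)+q_\lambda(e):\lambda\in\Delta\}$ has a finite value, attained at every $\lambda^k$ with $q_k\in M(d,e)$. A solution $z$ of its dual gives a test $(d,e,z)$. By complementary slackness, all optimal multipliers are supported on the active set $J$ of this test. Their differences are dependences on $J$, so (P1) gives (Y1).

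If $I(d)\subset I(e)$, then $d-\varepsilon e\in C$ for small $\varepsilon>0$, and likewise with $d$ and $e$ interchanged. The premise of (Y2) therefore implies that of (P2), and (Y2) follows. Theorem 2.2 now gives (b).

For the weak version, apply the same argument to the cone $C_0$, on which (Y2) is vacuous. $\square$

## 3 PROOF OF THE EXTENSION OF YUAN'S LEMMA

We subdivide the space of symmetric matrices according to which form is maximal. We then describe the walls of this subdivision that can be detected on a plane, and show that every relevant wall can be so detected.

### 3.1 Chambers and walls

We may assume that $C$ spans $\mathbb R^n$, that $n\ge2$, and that the $q_k$ are distinct. Write $C=\{x:\ell_i(x)\ge0,\ i=1,\dots,m\}$ with nonzero linear forms $\ell_i$, allowing $m=0$.

Let $\mathbb S$, $\mathbb S_+$ and $\mathbb S_{++}$ be the sets of symmetric, positive semidefinite and positive definite matrices. Put $[x]=xx^{T}$. We regard a quadratic form $q$ as the linear function on $\mathbb S$ with $q([x])=q(x)$. For linear forms $a,b$, identified with vectors, this means $(ab)(X)=a^{T}Xb$. Define

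$$K=\Big\{\sum_k[x_k]:x_k\in C\Big\},\qquad R=\{X\in\mathbb S:(\ell_i\ell_j)(X)\ge0,\ i<j\}.$$

The cone $K$ is closed, convex, has nonempty interior, and lies in $R\cap\mathbb S_+$. Also, $[x]\in R$ if and only if $x\in C\cup(-C)$.

Let $\varphi(X)=\max_kq_k(X)$ and $N_k=\{X\in R:q_k(X)=\varphi(X)\}$. These polyhedral cones meet along common faces. Those with nonempty interior are called *chambers*, and they cover $R$. A *wall* is a facet of a chamber, and a *ridge* is a facet of a wall. Each ridge of a chamber lies in exactly two walls of that chamber.

The *equation* of a wall is the nonzero quadratic form vanishing on it, which is unique up to a factor. Either a wall is *inner*, meaning that it is shared by two chambers, or its equation is some $\ell_i\ell_j$ and it lies in $\partial R$. For a chamber or wall $F$, put

$$Z(F)=\{x:[x]\in F\}\subset C\cup(-C).$$

This set is closed and invariant under multiplication by real scalars.

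We use two published facts.

* **(F1)** If $X\in\mathbb S_+$ has rank $r$ and $q(X)=0$, then $X=[x_1]+\dots+[x_r]$ with $q(x_k)=0$ for all $k$ [24].
* **(F2)** A positive semidefinite $4\times4$ matrix with nonnegative entries equals $TT^{T}$ for some entrywise nonnegative matrix $T$ [21].

We apply (F2) as is done for quadrilaterals in [9]. If $X\in\mathbb S_+$ and four linear forms satisfy $(a_ia_j)(X)\ge0$ for all $i,j$, then $X=\sum_k[x_k]$ with $a_i(x_k)\ge0$ for all $i,k$. Indeed, write $X=BB^{T}$ and apply (F2) to the Gram matrix of the rows $a_i^{T}B$. After adding zero columns, one orthogonal matrix $O$ takes these rows to those of $T$. The $x_k$ are the columns of $BO$.

Hypotheses (Y1) and (Y2) are used only in the next lemma.

**Lemma 3.1.** *Let $F$ be a wall with equation $q$, and let $q(x)=q(y)=0\ne q(x,y)$. If $[x]+[y]\in F$, then $x,y\in Z(F)$.*

**Proof.** The vectors $x,y$ span a plane $U$, and the only zeros of $q$ in $U$ are their multiples. The matrices of $F\cap\mathbb S_+$ with range in $U$ form a closed pointed convex cone. It suffices to show that no matrix $Y$ of rank two spans an extreme ray of this cone.

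Write $Y=[d]+[e]$. Since $Y\in R$, the vectors $(\ell_i(d),\ell_i(e))\in\mathbb R^2$ have pairwise nonnegative inner products. A rotation places all of them in the first quadrant, so we may take $d,e\in C$.

Let $F$ be a wall of $N_k$. Among the forms $q_k-q_j$ and $\ell_i\ell_j$ that define $N_k$, call *tight* those that vanish at $Y$. A tight form $p$ has $p(e)=-p(d)$, so its restriction to $U$ is determined by $(p(d),p(d,e))$. We claim that these vectors span at most a line.

If all tight products $\ell_i\ell_j$ vanish on $U$, the claim is (Y1). Otherwise there are $i,j$ with $\ell_i(d)=0<\ell_i(e)$ and $\ell_j(e)=0<\ell_j(d)$. Then (Y2) applies and gives $p(d)=0$ for the tight differences. The tight products also vanish at $d$, and the claim follows.

The symmetric matrices with range in $U$ form a three-dimensional space. By the claim, it contains a matrix $Y'$, independent of $Y$, at which all tight forms vanish. For small $\varepsilon$, the matrices $Y\pm\varepsilon Y'$ lie in $N_k\cap\mathbb S_+$. They lie in $F$ because $F$ is a face of $N_k$. So $Y$ is not extreme. $\square$

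**Definition 3.1.** *A wall with equation $q$ is visible if its relative interior contains a matrix $[x]+[y]$ with $q(x)=q(y)=0\ne q(x,y)$.*

The equation of a visible wall is indefinite, so it vanishes at some positive definite matrix. Adding a small multiple of that matrix to $[x]+[y]$ shows that a visible wall meets $\mathbb S_{++}$. Lemma 3.1, applied to nearby pairs, also gives:

$$\text{all zeros of }q\text{ sufficiently close to }x\text{ or to }y\text{ belong to }Z(F).\tag{3.1}$$

### 3.2 The structure of visible walls

For a wall $F$ with equation $q$, fix an irredundant description

$$F=\{X:q(X)=0,\ p_1(X)\ge0,\dots,p_t(X)\ge0\}.\tag{3.2}$$

Modulo $q$, the $p_i$ are nonzero and pairwise nonproportional.

**Lemma 3.2.** *If $F$ is visible and $q$ has rank at least three, then $Z(F)=\{x:q(x)=0\}$.*

**Proof.** The form $q$ is irreducible and indefinite. Its regular zeros form a smooth hypersurface $\Sigma$ that is dense in $\{q=0\}$. A quadratic form vanishing on a nonempty open subset of $\Sigma$ is a multiple of $q$. By (3.1), there is therefore $y\in\Sigma$ with $p_i(y)>0$ for all $i$.

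For any $x\in\Sigma$, we have $[y]+[\varepsilon x]\in F$ when $\varepsilon$ is small. If $q(x,y)\ne0$, Lemma 3.1 gives $x\in Z(F)$. Such points $x$ are dense in $\Sigma$, and $Z(F)$ is closed. $\square$

Every other visible wall has an equation $ab$, with independent linear forms $a,b$.

**Lemma 3.3.** *Let $ab\ge0$ be the inequality of a visible wall $F$ of a chamber $N$. Let $\mathcal U$ be the set of linear forms $u$ such that $bu$ is one of the $p_i$ in (3.2). Put $P=Z(F)\cap\{a=0,\ b=1\}$.*

*(i) In the affine space $\{a=0,\ b=1\}$, the set $P$ has nonempty interior and is defined by the inequalities $u\ge0$, $u\in\mathcal U$.*

*(ii) If $u\in\mathcal U$ defines a facet of $P$, then the second wall of $N$ through the ridge $F\cap\{bu=0\}$ is visible. Its inequality is $b(\alpha a+\beta u)\ge0$, with $\beta>0$.*

*(iii) If $u\in\mathcal U$ and the ridge $F\cap\{bu=0\}$ meets $\mathbb S_{++}$, then $u$ defines a facet of $P$.*

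*The same statements hold with $a$ and $b$ interchanged.*

**Proof.** (i) Put $P'=Z(F)\cap\{b=0,\ a=1\}$. By (3.1), $P$ and $P'$ have nonempty interiors in their respective affine spaces. Choose $y\in P'$ at which every $p_i$ not divisible by $b$ is positive. Suppose that $a(x)=0$, $b(x)=1$ and $u(x)\ge0$ for all $u\in\mathcal U$. Then $[y]+[\varepsilon x]\in F$ for small $\varepsilon$, so $x\in P$ by Lemma 3.1. The converse follows from (3.2).

(ii) Let $\rho$ be the ridge. A quadratic form that vanishes on $P'$ and on the facet $P\cap\{u=0\}$ belongs to $\operatorname{span}\{ba,bu\}$. Among the $p_i$, only $bu$ does so. Thus, for generic $x$ in this facet and generic $y\in P'$, the matrix $X=[x]+[y]$ lies in the relative interior of $\rho$.

The second wall $F'$ through $\rho$ has an inequality $bu'\ge0$, where $u'=\alpha a+\beta u$ and $\beta\ne0$. Since $u'\ge0$ on $P$, we have $\beta>0$. Near $X$, the chamber $N$ is defined by $ab\ge0$ and $bu'\ge0$. The forms $a,b,u'$ are independent. We can therefore choose $x'$ near $x$ and $y'$ near $y$ with

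$$u'(x')=0<a(x'),\qquad b(y')=0\ne u'(y').$$

Then $[x']+[y']$ lies in the relative interior of $F'$ and shows that $F'$ is visible.

(iii) Take a positive definite $X$ in the relative interior of the ridge, and put $x=Xb/(b^{T}Xb)$. Then $a(x)=u(x)=0$ and $b(x)=1$, while all other members of $\mathcal U$ are positive at $x$. Since $u$ is not a multiple of $a$, it defines a facet of $P$. $\square$

Given a chamber $N$ and a linear form $b$, let $W(b)$ be the set of linear forms $u$, up to positive factors, such that $bu\ge0$ is the inequality of a visible wall of $N$. When $W(b)\ne\emptyset$, put

$$\Pi(b)=\{x:b(x)\ge0,\ \ u(x)\ge0\text{ for all }u\in W(b)\}.$$

**Lemma 3.4.** *The cone $\Pi(b)$ has nonempty interior and contains $Z(N)\cap\{b>0\}$. Each $a\in W(b)$ defines a facet of $\Pi(b)$. This facet is the closure of $Z(N)\cap\{a=0,\ b>0\}$, and so lies in $Z(N)$.*

**Proof.** The stated inclusion is immediate. Since $N$ has a visible wall, its interior contains a positive definite matrix $X$. The vector $Xb$ satisfies all the inequalities of $\Pi(b)$ strictly.

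For $a\in W(b)$, let $P=Z(N)\cap\{a=0,\ b=1\}$ be the polyhedron of Lemma 3.3. It is contained in $\Pi(b)$. By part (ii) of that lemma, each facet inequality of $P$ is the restriction of an inequality of $\Pi(b)$. Hence $P=\Pi(b)\cap\{a=0,\ b=1\}$. Taking closed conic hulls completes the proof. $\square$

Call a visible wall $F$ with equation $ab$ *complete* if $Z(F)$ contains the subspace $\{a=b=0\}$, and *incomplete* otherwise.

**Lemma 3.5.** *Let $ab\ge0$ be the inequality of an incomplete wall $F$ of $N$. Then $\Pi(a)=\Pi(b)$. This cone $\Pi$ has the following properties.*

*(i) Its facets are defined by the forms in $\{a\}\cup W(a)=\{b\}\cup W(b)$, and $\partial\Pi\subset Z(N)$.*

*(ii) For every $x$ in a dense open subset of the facet $\Pi\cap\{a=0\}$, the set $Z(N)$ contains all points near $x$ at which $a\ge0$.*

**Proof.** Take $o\in\{a=b=0\}\setminus Z(F)$. By Lemma 3.4, neither $o$ nor $-o$ belongs to $\Pi(b)$. Therefore

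$$\text{there are }u,u'\in W(b)\text{ with }u(o)<0<u'(o).\tag{3.3}$$

Let $x\in\operatorname{int}\Pi(b)$. By (3.3), the line $x+\mathbb Ro$ meets $\Pi(b)$ in a bounded segment. The forms $a$ and $b$ are constant and positive on it. Its endpoints lie on facets defined by members of $W(b)$, so they belong to $Z(N)\cap\{a>0\}\subset\Pi(a)$. Thus $\Pi(b)\subset\Pi(a)$, and equality follows by symmetry. Since $a\in W(b)$ and $b\in W(a)$, Lemma 3.4 gives (i).

For (ii), let $p\ge0$ be one of the inequalities that define $N$. By (i), $p\ge0$ on $\partial\Pi$. If $a$ does not divide $p$, then $p>0$ on a dense open subset of the facet. If $p=av$, then $v\ge0$ at the endpoints of all the segments above. In that case $v\ge0$, and hence $p\ge0$, throughout $\Pi$. This proves (ii). $\square$

The next lemma uses the chambers on both sides of a wall.

**Lemma 3.6.** *In Lemma 3.5, suppose that $F$ is inner. Then $\Pi$ has exactly four facets. After positive rescaling, their forms $a,b,u,u'$ satisfy $a+b=u+u'$, with $a,b,u$ independent. The product of any two of these four forms gives the inequality of a visible wall of $N$.*

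**Proof.** Put $\Phi=\Pi\cap\{a=0\}$. For $v\in W(a)$, let $F_v$ be the wall of $N$ with equation $av$. Thus $F_b=F$.

Suppose that $F_v$ is inner and incomplete, and let $N_v$ be the chamber on its other side. Then $Z(N_v)\cap\{a=0\}=Z(N)\cap\{a=0\}$. Apply Lemmas 3.4 and 3.5 to $N_v$ and its inequality $(-a)v\ge0$. The resulting cone has a facet containing $\Phi$, and we obtain:

$$Z(N_v)\text{ contains all points with }a\le0\text{ near a generic point of }\Phi.\tag{3.4}$$

This applies to $v=b$. Together with Lemma 3.5(ii), it shows that $C\cup(-C)$ contains a full neighbourhood of a generic point of $\Phi$. Every product $av$ with $v\in W(a)$ changes sign in that neighbourhood, whereas no $\ell_i\ell_j$ does. Hence all the walls $F_v$ are inner.

If $F_v$ were incomplete for some $v\ne b$, then by (3.4) the sets $Z(N_v)$ and $Z(N_b)$ would share an open set. The maximal forms of these two chambers would coincide, so $N_v=N_b$. This would give $F_v=N\cap N_b=F_b$, a contradiction. So $F_v$ is complete for every $v\in W(a)\setminus\{b\}$.

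For such a $v$, the forms $a,b,v$ are independent, because they define three distinct facets of a cone with nonempty interior. Completeness and Lemma 3.4 give

$$\{a=v=0,\ b\ge0\}\subset\Pi.$$

Thus the lineality space of $\Pi$ has codimension three. Modulo that space, $\Pi$ is a cone over a polygon in which the side $v$ is adjacent to the side $a$. By (3.3), there are at least two such forms $v$. Since a side has only two neighbours, the polygon is a quadrilateral with sides $a,u,b,u'$ in cyclic order. After positive rescaling, $a+b=u+u'$.

Only the product $uu'$ remains to be considered. We have $a,b\in W(u)$. By Lemma 3.4, $\Pi(u)$ contains the three facets $a,u',b$ of $\Pi$, and hence contains $\Pi$. Let $v\in W(u)$. The facet $\Pi(u)\cap\{v=0\}$ lies in $Z(N)$, and one of $a,b$ is positive on a dense subset of it. By Lemma 3.4 again, this facet lies in $\Pi$, so it is a facet of $\Pi$. Hence $W(u)\subset\{a,b,u'\}$.

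If $u'\notin W(u)$, the facet $\Pi(u)\cap\{a=0\}$ contains a point with $a=b=0$ and $u=1$. At that point $u'=-1$, contrary to the inclusion of the facet in $\Pi$. So $u'\in W(u)$. $\square$

**Proposition 3.1.** *Let $F$ be a visible inner wall of a chamber $N$.*

*(i) Every matrix of $F\cap\mathbb S_+$ is a sum of matrices $[x]\in F$.*

*(ii) If a ridge $\rho$ of $F$ meets $\mathbb S_{++}$, then the second wall of $N$ through $\rho$ is visible.*

**Proof.** In each of three cases we define a polyhedral cone $\widetilde F\supset F$ in the hyperplane of $F$. We show that every $X\in\widetilde F\cap\mathbb S_+$ is a sum of matrices $[x]\in F$.

*Case 1: the equation $q$ has rank at least three.* Let $\widetilde F=\{X:q(X)=0\}$, and apply (F1) and Lemma 3.2.

*Case 2: $F$ is complete, with equation $ab$.* Define $\widetilde F$ by retaining in (3.2) only the $p_i$ divisible by $a$ or by $b$. Write $X=BB^{T}$. The vectors $B^{T}a$ and $B^{T}b$ are orthogonal. Normalize those that are nonzero, extend them to an orthonormal basis, and apply $B$ to this basis. This gives $X=\sum_k[x_k]$, where each $x_k$ is a multiple of $Xb$, a multiple of $Xa$, or a point of $\{a=b=0\}$. Vectors of the first two kinds belong to $Z(F)$ by Lemma 3.3(i). Those of the third kind do so by completeness.

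*Case 3: $F$ is incomplete.* In the notation of Lemma 3.6, define $\widetilde F$ by $ab=0$ and the nonnegativity of $au,au',bu,bu',uu'$. By (F2), $X=\sum_k[x_k]$ with $x_k\in\Pi$. Since $(ab)(X)=0$, each $x_k$ lies on the facet $a=0$ or on the facet $b=0$. So $x_k\in Z(F)$.

This proves (i), and also that $F\cap\mathbb S_+=\widetilde F\cap\mathbb S_+$. A ridge of $F$ that meets $\mathbb S_{++}$ must therefore be cut out by one of the inequalities of $\widetilde F$. In Case 1 there is no such ridge. If the inequality is divisible by $a$ or $b$, apply Lemma 3.3(iii) and (ii). The only other possibility is $uu'$ in Case 3. Then the second wall has equation $uu'$ and is visible by Lemma 3.6. $\square$

### 3.3 All relevant walls are visible

**Proposition 3.2.** *Every wall that meets $\operatorname{int}K$ is visible.*

**Proof.** The set $D=\mathbb S_{++}\cap\operatorname{int}R$ is open and convex, and contains $\operatorname{int}K$. Fix $X\in D$. All walls through $X$ are inner. Within one chamber, they are connected to each other by ridges through $X$. The chambers through $X$ are in turn connected by walls through $X$. By Proposition 3.1(ii), either all walls through $X$ are visible or none is.

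We next remove the visible walls from $\varphi$. For each $X\in D$, choose an open ball $B\subset D$ centred at $X$ that meets only walls through $X$. Put $\varphi_B=\varphi$ if $B$ meets a wall that is not visible, and $\varphi_B=0$ otherwise. If two balls of different kinds overlap, their intersection is convex and meets no wall. So the functions $\varphi_B$ differ by linear functions on overlaps. Since $D$ is simply connected, there is $\psi:D\to\mathbb R$ such that $\psi-\varphi_B$ is linear on each $B$.

The function $\psi$ is locally convex, hence convex. For each chamber $N$ that meets $D$, it agrees on $N\cap D$ with a linear function $\psi_N$. Thus $\psi=\max_N\psi_N$ on $D$. If $N$ and $N'$ share a wall that meets $D$, then

$$\psi_N=\psi_{N'}\iff\text{that wall is visible}.\tag{3.5}$$

Fix $x\in\operatorname{int}C$ at which no wall equation vanishes, and let $N_0$ be the chamber containing $[x]$. Consider the points $y\in\operatorname{int}C$ at which no wall equation vanishes and which satisfy $p(x)p'(y)\ne p'(x)p(y)$ for all nonproportional wall equations $p,p'$. They form a dense subset of $C$. For such a $y$, the segment from $[x]$ to $[y]$ lies in $\operatorname{int}R$ and misses every ridge.

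Suppose that this segment crosses a wall with equation $q$ at a point $X$. Then $q(x)q(y)<0$, and $X$ has rank two. By (F1), $X=[x']+[y']$ with $q(x')=q(y')=0$. Moreover $q(x',y')\ne0$, since $q$ does not vanish on $\operatorname{span}\{x,y\}$. So the wall is visible. It also meets $D$, as is seen by adding to $X$ a small positive definite zero of $q$.

By (3.5), the chamber $N$ containing $[y]$ has $\psi_N=\psi_{N_0}$. Since $[y]+\varepsilon\,\mathrm{Id}\in N\cap D$ for small $\varepsilon>0$, we get $\psi_{N'}([y])\le\psi_{N_0}([y])$ for every chamber $N'$ meeting $D$. By density and linearity, $\psi_{N'}\le\psi_{N_0}$ on $K$. Hence $\psi=\psi_{N_0}$ on $\operatorname{int}K$, and (3.5) gives the result. $\square$

**Proof of Theorem 2.2.** The chambers that meet $\operatorname{int}K$ cover $K$. Let $N$ be one of them. Within $K$, it is defined by the inequalities of those walls that meet $\operatorname{int}K$. Indeed, a segment from a point of $\operatorname{int}N\cap\operatorname{int}K$ to a point of $K\setminus N$ leaves $N$ through such a wall.

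An extreme ray of $N\cap K$ that lies on none of these walls is extreme in $K$, and so has rank one. An extreme ray that lies on one of them has rank one by Propositions 3.2 and 3.1(i). Thus every $X\in N\cap K$ can be written as $\sum_j[x_j]$ with $x_j\in C$ and $[x_j]\in N$. Since $\varphi$ is linear on $N$,

$$Q(X)+\varphi(X)=\sum_j\Big(Q(x_j)+\max_kq_k(x_j)\Big)\ge0.$$

Apply the minimax theorem to the compact convex sets $\{X\in K:\operatorname{tr}X=1\}$ and $\operatorname{conv}\{q_1,\dots,q_s\}$. It gives a form $q$ in the second set with $Q+q\ge0$ on $K$, and hence on $C$. $\square$

## 4 RELATIONS

By Proposition 2.1, every strong second-order constraint qualification implies *PRC*. Likewise, every condition on the constraints that guarantees *WSOC*, such as *CCP2* [6], implies weak *PRC*. Two of these implications have short direct proofs.

**Definition 4.1.** *(Ref. [15]) REF-McCormick holds at $x^*$ if each nonzero $d\in L$ is the initial velocity of a twice differentiable arc $\alpha$ starting at $x^*$ such that, for small $t>0$, $c_i(\alpha(t))=0$ for $i\in I(d)$ and $c_i(\alpha(t))<0$ for $i\in A\setminus I(d)$.*

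**Theorem 4.1.** *Under REF-McCormick, the two ranks that appear in (P1) are equal for every test. In particular, PRC holds.*

**Proof.** For $s,t>0$, the direction $w=sd+te$ has $I(w)\supset J$. If $w\ne0$, differentiating twice along its arc gives $\nabla c_i^{T}\alpha''(0)+w^{T}H_iw=0$ for $i\in J$. So $q_\eta(w)=0$ for every dependence $\eta$ on $J$. It follows that $q_\eta$ vanishes on $\operatorname{span}\{d,e\}$. $\square$

**Theorem 4.2.** *Suppose that, for all $x$ near $x^*$, the rank of $\{\nabla c_i(x)\}_{i\in E\cup A}$ exceeds its value at $x^*$ by at most one. Then weak PRC holds. If LEB also holds and $x^*$ is a local minimizer, then some multiplier satisfies WSOC.*

**Proof.** Suppose that (P1) fails for a test with $d,e\in C_0$. There are dependences $\eta,\eta'$ such that the linear forms $q_\eta(d,\cdot)$ and $q_{\eta'}(d,\cdot)$ are independent on $C_0$. They are then independent modulo the active gradients at $x^*$. These forms are the limits, as $t\to0$, of $t^{-1}\sum_i\eta_i\nabla c_i(x^*+td)$ and of the analogous sum for $\eta'$. So the rank at $x^*+td$ increases by at least two for small $t\ne0$, a contradiction. The last assertion follows from Theorem 2.1. $\square$

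This contains the result conjectured in [7] and proved in [20], as well as its extension in [4, Theorem 3.7]. In the following examples, $x^*=0$.

**Counterexample 1.** *MFCQ*+*PRC* implies neither *REF-McCormick* nor the rank assumption of Theorem 4.2.

For $k\ge2$, take variables $(x_0,\dots,x_k,t)$ and the constraints

$$-t\le0,\qquad x_0x_j-t\le0,\quad j=1,\dots,k.$$

*MFCQ* holds. Each $I(d)$ is empty or contains all indices, so (P2) is vacuous. For a dependence $\eta$ we have $q_\eta(x)=2x_0u_\eta(x)$, where $u_\eta(x)=\sum_{j\ge1}\eta_jx_j$. In a test,

$$d_0u_\eta(d)+e_0u_\eta(e)=0.$$

If $(d_0,e_0)=0$, all the $q_\eta$ vanish on $\operatorname{span}\{d,e\}$. Otherwise the vectors $(u_\eta(d),u_\eta(e))$ span at most a line. In both cases (P1) holds. Forms with a common linear factor play a similar role in [10].

The rank of the gradients jumps from $1$ to $k+1$. *REF-McCormick* fails for any direction with $d_t=0$ and $d_0d_1\ne0$, since its arc would have to satisfy $x_0x_1=0$.

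**Counterexample 2.** *MFCQ* together with constant rank of the active gradients does not imply *PRC*, and (P1) does not imply (P2).

In $\mathbb R^3$, consider the inequality constraints

$$c_1=-x_1,\qquad c_2=-x_2,\qquad c_3=x_1^2-x_2^2-x_3,\qquad c_4=x_2^2-x_1^2-x_3.$$

*MFCQ* holds, and the four gradients have rank three everywhere. The only dependence, up to a factor, is $\eta=(0,0,1,-1)$, so (P1) always holds. For the test $d=(1,0,0)$, $e=(0,1,0)$, $z=0$, we have $I(d)=\{2,3,4\}$, $I(e)=\{1,3,4\}$ and $J=\{3,4\}$. Since $q_\eta(d)=4$, (P2) fails. These constraints satisfy *CCP2* by [6], so *CCP2* does not imply *PRC* either.

**Counterexample 3.** Deleting redundant inequalities can destroy *PRC*, even under *MFCQ*.

In the variables $(x_1,x_2,x_3,t)$, consider the seven constraints $q(x)-t\le0$, where $q$ is one of

$$x_1^2,\quad x_2^2,\quad x_3^2,\quad-(\sigma x_1x_2+\tau x_1x_3+\sigma\tau x_2x_3),\qquad\sigma,\tau=\pm1.$$

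Again (P2) is vacuous. We claim that, in each region of $\mathbb S_+$ where one form is maximal, every matrix is a sum of rank-one matrices of that region.

For $x_1^2$, the region is defined by the nonnegativity of all pairwise products of $x_1\pm x_2$ and $x_1\pm x_3$, so (F2) applies. For $\sigma=\tau=1$, use the coordinates $y_1=x_2+x_3$, $y_2=x_1+x_3$, $y_3=x_1+x_2$. Comparison with the three squares says that the off-diagonal entries are nonpositive. The remaining comparisons, such as $y_1^2-y_1y_2-y_1y_3\ge0$, then hold automatically. By the Perron-Frobenius theorem, such a semidefinite matrix is diagonally dominant after a positive diagonal scaling. It is therefore a sum of semidefinite rank-one matrices with nonpositive off-diagonal entries. The other regions follow by symmetry.

By the claim, in a test with independent $d,e$ the forms $q_\eta$ have a common nonzero zero in $\operatorname{span}\{d,e\}$. By (2.2), (P1) holds. The wall with equation $x_1^2-x_2^2$ is incomplete, so Case 3 of Proposition 3.1 does occur.

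The last four constraints are redundant, because $y_1y_2$, $y_1y_3$ and $y_2y_3$ cannot all be negative. After they are deleted, take

$$d=(\sqrt3,-\sqrt3,0,0),\qquad e=(1,1,-2,0),\qquad z=(0,0,0,8).$$

This is a test with $J=\{1,2,3\}$. The pairs $(d^{T}H_id,\,d^{T}H_ie)$ are $(6,\pm2\sqrt3)$ and $(0,0)$. They are not collinear, so (P1) fails.

**Counterexample 4.** *LEB* cannot be replaced by Guignard's condition in Theorem 2.1.

In $\mathbb R^5$, consider the equations $x_ix_{i+2}=0$, with indices taken modulo five. Here $L=\mathbb R^5$ and $\Omega$ contains the coordinate axes, so Guignard's condition holds. Property (P2) is vacuous.

In a test, the vectors $y_i=(d_i,e_i)\in\mathbb R^2$ satisfy $y_i\perp y_{i+2}$. These relations form an odd cycle, so some $y_i$ is zero. The other four indices form a path. On this path, the edges with two nonzero ends are consecutive, and their ends alternate between two perpendicular lines. So the forms $x_ix_{i+2}$ are proportional on $\operatorname{span}\{d,e\}$, and *PRC* holds.

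The objective

$$f(x)=\|x\|^2+2(x_1x_2+x_2x_3+x_3x_4+x_4x_5-x_5x_1)$$

is nonnegative on $\Omega$. If $\frac12\nabla^2_xl(0,\lambda)$ were positive semidefinite, it would be the Gram matrix of unit vectors with $w_1=w_2=\dots=w_5=-w_1$. This is impossible, so *WSOC* fails. This is the classical obstruction to semidefinite completion on a cycle [17].

## 5 FINAL REMARKS

Under a local error bound, *PRC* is necessary and sufficient for the constraints to guarantee a multiplier satisfying *SSOC*, and weak *PRC* plays the same role for *WSOC*. Under the same assumption, *PRC* determines exactly when quadratic growth can always be certified by the classical sufficient condition with one multiplier. *REF-McCormick* permits no increase of rank in any test. The exact condition permits an increase of one, subject to (P2).

These results concern all objectives at once. A particular objective may satisfy *SSOC* although *PRC* fails. Without an error bound, *PRC* remains necessary, but Counterexample 4 shows that there are further obstructions that no plane detects.
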